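# A Short Proof of the Tight Bounds for SGD without Variance Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cortild, Ketels, Peypouquet and Garrigos obtained bounds for Stochastic Gradient Descent (SGD) on smooth convex and strongly convex problems that cover every step-size $\gamma L\in(0,2)$ and involve the gradient noise only at a solution. Their proof goes through a semidefinite certificate and a system of six inequalities, solved with numerical guidance. We prove the same bounds, with the same constants and under the same assumptions, in a few lines per regime. The idea is to group the noise at the solution with a multiple of the current error, to which it is orthogonal in mean square. The argument also shows that, for large step-sizes, any bound on the average function gap with the optimal bias term must have an exponential variance term.

**Keywords.** Stochastic Gradient Descent, Convex Optimization, Solution Variance, Elementary Proofs.

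## 1 Introduction

Let $(f_i)_{i\in\mathcal I}$ be differentiable functions on a real Hilbert space $\mathcal H$, and let $\mathcal D$ be a probability distribution on $\mathcal I$. We study the problem

$$\min_{x\in\mathcal H} f(x),\qquad f(x)=\mathbb E_{i\sim\mathcal D}[f_i(x)],$$

which includes finite sums on $\mathbb R^d$. Besides the usual measurability, we suppose that $f$ is finite and differentiable with $\nabla f=\mathbb E[\nabla f_i]$, that it has a minimizer $x_*$, and that

$$\sigma_*^2=\mathbb E\|\nabla f_i(x_*)\|^2<+\infty .$$

From a fixed $x_0$, with step-size $\gamma>0$ and independent indices $i_t\sim\mathcal D$, SGD produces

$$x_{t+1}=x_t-\gamma\nabla f_{i_t}(x_t).\tag{SGD}$$

Throughout, we write

$$r_t=\big(\mathbb E\|x_t-x_*\|^2\big)^{1/2},\qquad \Delta_t=\mathbb E[f(x_t)-\min f],\qquad \bar\Delta_T=\frac1T\sum_{t=0}^{T-1}\Delta_t,\qquad \bar x_T=\frac1T\sum_{t=0}^{T-1}x_t .$$

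**Complexity of SGD.** When each $f_i$ is convex and $L$-smooth, the error of SGD can be bounded by a *bias term* proportional to $\|x_0-x_*\|^2$ plus a *variance term* proportional to $\sigma_*^2$. Bounds of this kind go back to Bach and Moulines (2011), Needell et al. (2016) and Gower et al. (2019).

The main result of the thesis of Cortild (2025), which also appears in Cortild et al. (2026b), gives such bounds for all $\gamma L\in(0,2)$. Their bias terms are optimal, or arbitrarily close to optimal at the critical step-sizes. The thesis states this result in five parts: Theorems 2.3, 2.4 and 2.7 for convex problems, and Theorems 3.3 and 3.4 for strongly convex ones.

**The existing proof.** The only proof of these exact constants that we know of is the one shared by those two texts. In the numbering of the thesis, it has three stages:

1. Theorem A.3 reduces the decrease of a Lyapunov energy to six inequalities in five families of parameters.
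2. Lemma A.5 justifies this reduction by completing a $3\times3$ matrix to a positive semidefinite one.
3. Propositions B.1, B.4, B.6, C.1 and C.2 solve the system, starting from patterns observed in numerical performance estimation problems in the style of Taylor and Bach (2019).

**Our contribution.** We prove all five parts directly, without the system of inequalities, the matrix lemma or any numerical input. We also recover the finer constants in the appendices of the thesis, under its relaxed assumptions. The only external facts we use are two textbook inequalities for smooth convex functions. As a by-product, we answer a question of Cortild et al. (2026b) about large step-sizes.

**The strategy.** Set

$$X_t=x_t-x_*,\qquad N_t=\nabla f_{i_t}(x_*),\qquad G_t=\nabla f_{i_t}(x_t)-\nabla f_{i_t}(x_*).$$

Classical analyses keep the noise $N_t$ next to $G_t$ and estimate $\mathbb E\|G_t+N_t\|^2$. We put it next to $X_t$ instead. For any real $m$,

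$$X_{t+1}=\big[(1-\gamma m)X_t-\gamma N_t\big]+\gamma\big[mX_t-G_t\big].\tag{Split}$$

Since $\mathbb E\langle X_t,N_t\rangle=0$, the mean square of the first bracket is exactly $(1-\gamma m)^2r_t^2+\gamma^2\sigma_*^2$. The second bracket is the quantity that convexity and smoothness control, with $m=L$ for convex problems and $m=\frac{L+\mu}2$ for strongly convex ones. What remains is to estimate the norm of a sum of two vectors.

Sections 2 and 3 state the bounds. Section 4 concerns their sharpness, Section 5 weakens the assumptions, and Section 6 concludes. The complete proof of the bounds consists of Lemma 2.2 and Appendices A–C. Appendix D serves only Section 4.

## 2 Convex Setting

**Assumption 2.1** (Convexity and smoothness)**.** *Every $f_i$ is convex and has an $L$-Lipschitz gradient, where $L>0$.*

The three bounds of this section come from one-step inequalities, which are summed as follows.

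**Lemma 2.2** (Bound from a one-step inequality)**.** *Suppose that $f$ is convex and that two nonnegative sequences $(c_k)$, $(v_k)$ satisfy*

$$2\Delta_t+c_k\,r_{t+1}^2\le c_{k+1}\,r_t^2+v_k\,\sigma_*^2\qquad\text{for all }t,k\ge0.\tag{Step}$$

*Then, for all $T\ge1$,*

$$\mathbb E[f(\bar x_T)-\min f]\le\bar\Delta_T\le\frac{c_T}{2T}\|x_0-x_*\|^2+\frac{\sigma_*^2}{2T}\sum_{k=0}^{T-1}v_k .$$

*Proof.* The first inequality is Jensen's. For the second, take $k=T-1-t$ in (Step), sum over $t=0,\dots,T-1$, and drop $c_0r_T^2\ge0$. □

We state the theorems for $\bar\Delta_T$, so each of them also bounds $\mathbb E[f(\bar x_T)-\min f]$. They are proved in Appendix B.

**Theorem 2.3** (Convex case, short step-sizes)**.** *Under Assumption 2.1, if $\gamma L\in(0,1)$ and $T\ge1$, then*

$$\bar\Delta_T\le\frac{L\|x_0-x_*\|^2}{2\gamma LT+2(1-\gamma L)}+\frac{\gamma\,\kappa_T\,\sigma_*^2}{2(1-\gamma L)},\qquad \kappa_T=\frac1T\sum_{k=0}^{T-1}\frac{\gamma Lk}{1+\gamma Lk}<1 .$$

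**Theorem 2.4** (Convex case, optimal step-size)**.** *Under Assumption 2.1, if $\gamma L=1$, $\varepsilon\in(0,2)$ and $T\ge1$, then*

$$\bar\Delta_T\le\frac{\|x_0-x_*\|^2}{(2-\varepsilon)\gamma T}+\frac{\gamma(2+\varepsilon)\sigma_*^2}{\varepsilon(2-\varepsilon)} .$$

**Theorem 2.5** (Convex case, large step-sizes)**.** *Under Assumption 2.1, if $\gamma L\in(1,2)$ and $T\ge1$, then*

$$\bar\Delta_T\le\frac{(1-\theta^T)\|x_0-x_*\|^2}{2\gamma(2-\gamma L)T}+\frac{\gamma\,\bar e'_T\,\sigma_*^2}{2(2-\gamma L)^3},$$

*where*

$$\theta=(1-\gamma L)^2,\qquad \bar e'_T=\frac{2-\gamma L}{T}\sum_{k=0}^{T-1}(1-\theta^k)\Big(\frac{\gamma L}{\theta^{k}}-2(\gamma L-1)\Big).$$

**Comparison to Cortild (2025).** These are Theorems 2.3, 2.4 and 2.7 of the thesis, in the stronger form given there as Theorems B.2, B.5 and B.7. In particular, $\bar e'_T$ is the constant of its Equation (13). We keep the weighted telescoping of that work, and our weights are its Lyapunov coefficients up to normalization: $a_t=c_{T-t}/c_T$. The simplification lies in the proof of (Step), which replaces all three stages listed in the introduction. For $\gamma L\ne1$, that proof also produces the weights, through a recursion started at $c_0=0$.

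**Comparison to Garrigos and Gower (2024) and Attia et al. (2025).** Separating $G_t$ from $N_t$ by Young's inequality is the standard variance transfer argument, presented by Garrigos and Gower (2024). Our proof of Theorem 2.4 is of this type, and we claim no new idea for that case. Attia et al. (2025) also analyze the averaged iterate at $\gamma L=1$, independently of the thesis.

## 3 Strongly Convex Setting

**Assumption 3.1** (Strong convexity and smoothness)**.** *Every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu\le L$.*

One statement, proved in Appendix C, covers all step-sizes.

**Theorem 3.2** (Strongly convex case)**.** *Under Assumption 3.1, let $\gamma L\in(0,2)$ and $\gamma_{\rm opt}=\frac2{L+\mu}$. Fix $\varepsilon\ge0$, with $\varepsilon>0$ if $\gamma=\gamma_{\rm opt}$. Then, for all $T\ge1$,*

$$\mathbb E\|x_T-x_*\|^2\le\phi^{2T}\|x_0-x_*\|^2+e\,\sigma_*^2\sum_{t=0}^{T-1}\phi^{2t},$$

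*where*

$$\phi^2=\varepsilon+\big(\max\{1-\gamma\mu,\ \gamma L-1\}\big)^2,\qquad e=\gamma^2\left(1+\frac{\gamma^2(L-\mu)^2}{4\varepsilon+\gamma(L^2-\mu^2)|\gamma-\gamma_{\rm opt}|}\right).$$

*The fraction is read as $0$ when $L=\mu$.*

**Comparison to Cortild (2025).** Setting $\varepsilon=0$ gives Theorem 3.3 of the thesis. Taking $\varepsilon>0$ and keeping only $4\varepsilon$ in the denominator gives its Theorem 3.4. Its two corollaries for $\sigma_*=0$ follow by letting $\varepsilon\to0$ here and in Theorem 2.4.

**Comparison to operator-theoretic analyses.** Writing a gradient as a multiple of the identity plus a Lipschitz remainder is classical for deterministic methods; see Ryu et al. (2022) for a geometric account. The mean-square triangle inequality is also a known tool for stochastic iterations. Bach and Moulines (2013) use it for least squares, and Cortild et al. (2026a, Lemma 2.4) use it to separate the noise at a fixed point from the rest of the oracle error. Our proof combines these two devices, attaching the noise to the multiple of the identity *before* applying the triangle inequality. This order is what preserves the exact constants.

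## 4 Sharpness

Away from the critical step-sizes, the bias terms above are known to be optimal (Cortild et al., 2026b). They are attained without noise: by a Huber function in Theorem 2.3, by $\frac L2x^2$ in Theorem 2.5, and by $\frac\mu2x^2$ or $\frac L2x^2$ in Theorem 3.2 with $\varepsilon=0$.

The variance term of Theorem 2.5 is of order $\theta^{-T}/T$. The thesis gives numerical evidence that this growth is necessary within its Lyapunov framework, and Cortild et al. (2026b) ask whether the optimal bias is compatible with a bounded variance term. For the average function gap it is not, whatever the method of proof.

**Proposition 4.1** (Exponential variance is necessary)**.** *Let $\gamma L\in(1,2)$, $\theta=(1-\gamma L)^2$ and $T\ge2$. Suppose that $V=V(\gamma,L,T)$ satisfies*

$$\bar\Delta_T\le\frac{(1-\theta^T)\|x_0-x_*\|^2}{2\gamma(2-\gamma L)T}+V\sigma_*^2$$

*for every finite-sum problem on $\mathbb R$ obeying Assumption 2.1 and every $x_0$. Then*

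$$V\ge\frac{\gamma(\gamma L)^3(2-\gamma L)^2}{2\,T^2\,\theta^{T-1}} .$$

For fixed $\gamma$ and $L$, the variance term of Theorem 2.5 is therefore optimal up to a factor $O(T)$. The example, given in Appendix D, is suggested by the equality case of our proof.

## 5 Relaxation of the Assumptions

Write $g_i(x)=\nabla f_i(x)-\nabla f_i(x_*)$. Apart from Jensen's inequality in Lemma 2.2, the proofs use Assumptions 2.1 and 3.1 only through the following inequalities, for all $x\in\mathcal H$:

$$\mathbb E\|g_i(x)\|^2\le2L\big(f(x)-\min f\big),\tag{1}$$

$$2L\big(f(x)-\min f\big)+\mathbb E\|g_i(x)\|^2\le2L\langle\nabla f(x),x-x_*\rangle,\tag{2}$$

$$\mathbb E\|g_i(x)\|^2+\mu L\|x-x_*\|^2\le(L+\mu)\langle\nabla f(x),x-x_*\rangle.\tag{3}$$

Theorem 2.3 needs only (2), which is condition (EC$_*$) of the thesis with $\mu=0$. Theorems 2.4 and 2.5 need (1) and (2), which together form its condition (SEC$_*$) with $\mu=0$. Theorem 3.2 needs only (3), which is the sum of the two inequalities in (SEC$_*$). Each bound therefore holds under the weakest hypothesis used for it in the thesis.

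## 6 Conclusion and Perspectives

The tight bounds for SGD follow from two textbook inequalities and the orthogonality of $x_t-x_*$ and $\nabla f_{i_t}(x_*)$. For large step-sizes, a factor of order $T$ remains between Theorem 2.5 and Proposition 4.1. That proposition concerns $\bar\Delta_T$, and does not exclude better bounds on the smaller quantity $\mathbb E[f(\bar x_T)-\min f]$.

## A Reduction to Three Vectors

For square-integrable random vectors, write $(U,V)=\mathbb E\langle U,V\rangle$ and $|U|=(U,U)^{1/2}$. Thus $r_t=|X_t|$.

We recall two standard facts (Nesterov, 2004, Theorems 2.1.5 and 2.1.12). Let $h$ be convex and $L$-smooth, let $x,y\in\mathcal H$, and put $d=\nabla h(x)-\nabla h(y)$. Then

$$\|d\|^2\le2L\big(h(x)-h(y)-\langle\nabla h(y),x-y\rangle\big).\tag{4}$$

If $h$ is also $\mu$-strongly convex, then

$$\|d\|^2+\mu L\|x-y\|^2\le(L+\mu)\langle d,x-y\rangle.\tag{5}$$

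The usual proofs work in any Hilbert space. For (4), compare the affine lower bound of $h$ at $y$ with its quadratic upper bound at $x$, both evaluated at $x-d/L$. For (5), apply (4) to the convex $(L-\mu)$-smooth function $h-\frac\mu2\|\cdot\|^2$ at $(x,y)$ and at $(y,x)$, and add.

**Lemma A.1** (One step in mean square)**.** *Under Assumption 2.1, the vectors $X_t,G_t,N_t$ are square-integrable and satisfy*

$$(X_t,N_t)=0,\qquad|N_t|=\sigma_*,\tag{6}$$

$$|G_t|^2\le2L\Delta_t\le L^2r_t^2-|LX_t-G_t|^2 .\tag{7}$$

*Under Assumption 3.1, they also satisfy*

$$\Big|\tfrac{L+\mu}2X_t-G_t\Big|\le\tfrac{L-\mu}2\,r_t .\tag{8}$$

*Proof.* Apply (4) to $f_i$ at $(x,x_*)$ and at $(x_*,x)$, and apply (5) at $(x,x_*)$. Averaging over $i$ and using $\mathbb E[\nabla f_i(x_*)]=0$ gives (1), (2) and (3), respectively.

Since $\nabla f(x)=\mathbb E[g_i(x)]$, either (2) or (3) implies $\mathbb E\|g_i(x)\|^2\le4L^2\|x-x_*\|^2$ by Cauchy–Schwarz. Square-integrability follows by induction on $t$.

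The index $i_t$ is independent of $x_t$ and $\mathbb E[N_t]=0$, which gives (6). By the same independence, setting $x=x_t$ in (1)–(3) and taking expectations gives

$$|G_t|^2\le 2L\Delta_t\le 2L(G_t,X_t)-|G_t|^2,\qquad |G_t|^2+\mu Lr_t^2\le(L+\mu)(G_t,X_t).$$

Completing the squares yields (7) and (8). □

## B Proofs in the Smooth Convex Setting

Replacing $(f_i,\gamma)$ by $(f_i/L,\gamma L)$ leaves the iterates unchanged and divides both sides of each bound by $L$. We may therefore take $L=1$. Fix $t$, omit it from the random vectors, and set

$$\theta=(1-\gamma)^2,\qquad W=(1-\gamma)X-\gamma N,\qquad Y=X-G .$$

By (Split) with $m=1$, together with (6) and (7),

$$r_{t+1}=|W+\gamma Y|,\qquad|W|^2=\theta r_t^2+\gamma^2\sigma_*^2,\tag{9}$$

$$|X-Y|^2\le2\Delta_t\le r_t^2-|Y|^2 .\tag{10}$$

### B.1 Short Step-Sizes

*Proof of Theorem 2.3.* Put

$$c_k=\frac k{1+\gamma(k-1)},\qquad b_k=\frac k{(1-\gamma)(1+\gamma k)} .$$

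Then $1+\theta b_k=\frac{k+1}{1+\gamma k}=c_{k+1}$, and $\gamma^2+\frac1{b_k}=\gamma+\frac{1-\gamma}k=\frac1{c_k}$ for $k\ge1$. The triangle and Cauchy–Schwarz inequalities give

$$c_kr_{t+1}^2\le c_k\big(\gamma|Y|+|W|\big)^2\le|Y|^2+b_k|W|^2,$$

which also holds for $k=0$, since $c_0=b_0=0$. Add the upper bound in (10). The terms $|Y|^2$ cancel, and (9) gives

$$2\Delta_t+c_kr_{t+1}^2\le r_t^2+b_k|W|^2=c_{k+1}r_t^2+\gamma^2b_k\sigma_*^2 .$$

Lemma 2.2 with $v_k=\gamma^2b_k=\frac{\gamma}{1-\gamma}\cdot\frac{\gamma k}{1+\gamma k}$ concludes. □

### B.2 The Optimal Step-Size

*Proof of Theorem 2.4.* Here $\gamma=1$, so $W=-N$. Using $(X,N)=0$, then Young's inequality, then (10),

$$\begin{aligned}
r_{t+1}^2&=|Y|^2+2(X-Y,N)+\sigma_*^2\\
&\le|Y|^2+\tfrac\varepsilon2|X-Y|^2+\tfrac{2+\varepsilon}\varepsilon\sigma_*^2\\
&\le r_t^2-(2-\varepsilon)\Delta_t+\tfrac{2+\varepsilon}\varepsilon\sigma_*^2 .
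\end{aligned}$$

Sum over $t=0,\dots,T-1$ and divide by $(2-\varepsilon)T$. □

### B.3 Large Step-Sizes

*Proof of Theorem 2.5.* Comparing the two ends of (10) gives $(X,Y)\ge|Y|^2$. Since $\gamma>1$ and $\gamma^2-2\gamma(\gamma-1)=1-\theta$, expanding (9) yields

$$\begin{aligned}
r_{t+1}^2&=\theta r_t^2+\gamma^2\sigma_*^2+\gamma^2|Y|^2-2\gamma(\gamma-1)(X,Y)-2\gamma^2(Y,N)\\
&\le\theta r_t^2+\gamma^2\sigma_*^2+(1-\theta)|Y|^2+2\gamma^2\sigma_*|Y| .
\end{aligned}\tag{11}$$

Put $c_k=\frac{1-\theta^k}{1-\theta}$, so that $c_{k+1}=1+\theta c_k$. Multiply (11) by $c_k$, add the upper bound in (10), and maximize over $|Y|$:

$$\begin{aligned}
2\Delta_t+c_kr_{t+1}^2&\le c_{k+1}r_t^2+\gamma^2c_k\sigma_*^2+2\gamma^2c_k\sigma_*|Y|-\theta^k|Y|^2\\
&\le c_{k+1}r_t^2+\gamma^2c_k\big(1+\gamma^2c_k\theta^{-k}\big)\sigma_*^2 .
\end{aligned}$$

Since $1-\theta=\gamma(2-\gamma)$, this is (Step) with

$$c_k=\frac{1-\theta^k}{\gamma(2-\gamma)},\qquad v_k=\frac{\gamma(1-\theta^k)}{(2-\gamma)^2}\Big(\frac\gamma{\theta^k}-2(\gamma-1)\Big).$$

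Lemma 2.2 concludes. □

## C Proof in the Smooth Strongly Convex Setting

*Proof of Theorem 3.2.* Put

$$p=\Big|1-\gamma\tfrac{L+\mu}2\Big|=\tfrac{L+\mu}2|\gamma-\gamma_{\rm opt}|,\qquad q=\gamma\tfrac{L-\mu}2,$$

so that $p+q=\max\{1-\gamma\mu,\gamma L-1\}$. Apply the triangle inequality to (Split) with $m=\frac{L+\mu}2$. By (6) and (8),

$$r_{t+1}\le w+q\,r_t,\qquad\text{where } w=\sqrt{p^2r_t^2+\gamma^2\sigma_*^2}.$$

If $q=0$, this already gives $r_{t+1}^2\le\phi^2r_t^2+e\sigma_*^2$. Otherwise $\lambda=pq+\varepsilon$ is positive. Squaring and using $2qr_tw\le\lambda r_t^2+q^2w^2/\lambda$, we get

$$r_{t+1}^2\le\Big(p^2+q^2+\lambda+\frac{p^2q^2}\lambda\Big)r_t^2+\gamma^2\Big(1+\frac{q^2}\lambda\Big)\sigma_*^2 .\tag{12}$$

Because $p^2q^2/\lambda\le pq$, the first coefficient is at most $(p+q)^2+\varepsilon=\phi^2$. The second equals $e$. Iterating proves the theorem. □

**Remark C.1.** Inequality (12) holds for every $\lambda>0$. The choice $\lambda=pq+\frac12\big(\varepsilon+\sqrt{\varepsilon^2+4\varepsilon pq}\big)$ makes the first coefficient exactly $\phi^2$, and gives the slightly smaller constant $e$ of Proposition C.1 in the thesis.

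## D Postponed Proof of the Lower Bound

*Proof of Proposition 4.1.* Take $L=1$ and keep the notation of Appendix B.3. For $n\ge2$ and $\eta=1/n$, sample uniformly from

$$f_1(x)=-(1-\eta)x,\qquad f_2(x)=\dots=f_n(x)=\tfrac12x^2+\eta x .$$

Then $f(x)=\frac{1-\eta}2x^2$, $x_*=0$ and $\sigma_*^2=\eta(1-\eta)$. Moreover, $Y=x_t$ if $i_t=1$, and $Y=0$ otherwise. Hence

$$(X,Y)=|Y|^2=\eta r_t^2,\qquad2\Delta_t=r_t^2-|Y|^2,\qquad(Y,N)=-\sigma_*^2\,\mathbb E[x_t].$$

The first line of (11) now gives the identity

$$2\Delta_t+c_kr_{t+1}^2=c_{k+1}r_t^2+\sigma_*^2\Big(\gamma^2c_k\big(1+2\mathbb E[x_t]\big)-\frac{\theta^kr_t^2}{1-\eta}\Big).$$

Sum it with $k=T-1-t$, recall that $c_0=0$, and compare with the assumed bound:

$$2TV\ge\sum_{t=0}^{T-1}\Big(2\gamma^2c_{T-1-t}\,\mathbb E[x_t]-\frac{\theta^{T-1-t}r_t^2}{1-\eta}\Big).$$

Let $n\to\infty$ with $x_0$ and $T$ fixed. The first $T$ iterates are bounded uniformly in $n$. With probability tending to one, the index $1$ is not drawn during these steps, and then $x_{t+1}=(1-\gamma)x_t-\gamma\eta$. Thus $\mathbb E[x_t]\to(1-\gamma)^tx_0$ and $r_t^2\to\theta^tx_0^2$, so

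$$2TV\ge2\gamma^2Sx_0-T\theta^{T-1}x_0^2,\qquad S=\sum_{t=0}^{T-1}c_{T-1-t}(1-\gamma)^t .$$

Maximizing over $x_0$ gives $2TV\ge\gamma^4S^2/(T\theta^{T-1})$. The terms of $S$ alternate in sign and decrease in absolute value, so

$$S\ge c_{T-1}-(\gamma-1)c_{T-2}\ge(2-\gamma)c_{T-1}\ge2-\gamma .$$

This proves the claim for $L=1$. Undoing the normalization replaces $\gamma$ by $\gamma L$ and divides the lower bound by $L$. □
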